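\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{\textsc{Marginal Effects in IV-Probit and IV-Tobit with Errors of Unknown Distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Instrumental Variable (IV) Probit and Tobit models, partial effects depend on how much of a covariate's endogeneity is due to mismeasurement. Evdokimov, Kalnina, and Zeleneev bound these effects when the first-stage disturbance and the measurement error are Gaussian or finite Gaussian mixtures. We leave both distributions unspecified. For Tobit, we characterize the sharp identified set without restricting the support of the instruments. Under a support, smoothness, or tail condition, the set for the variance of the heterogeneity is an interval governed by normal convolution factors. The same holds for Probit under support or smoothness conditions. The known bounds are special cases. Under these conditions, the partial effects are point identified whenever the observed first-stage residual has no normal factor. For Tobit, the smoothness and tail conditions allow a binary instrument, and the constant in the tail condition is best possible.
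\end{abstract}

\section{Introduction}

Applied researchers who face a binary or censored outcome and an endogenous covariate commonly turn to the IV-Tobit and IV-Probit estimators of \citet{SB} and \citet{RV}. The covariate may be endogenous because it is related to unobserved heterogeneity, because it is mismeasured, or both. The coefficients can be estimated without knowing which is the case. Partial effects cannot, since they average over the heterogeneity and not over the measurement error.

\citet{EKZ}, henceforth EKZ, made this point and derived the sharp identified set for the variance of the heterogeneity, which determines the partial effects. Their Proposition~1 takes all unobservables to be Gaussian. For Tobit, their Proposition~3 lets the first-stage disturbance and the measurement error be finite Gaussian mixtures. When the components are nondegenerate and the covariate has a nonzero coefficient, both results give an interval of positive length.

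This paper solves the same problem with no parametric model for the first-stage disturbance, for its dependence on the heterogeneity, or for the measurement error. We keep the marginal normality of the heterogeneity, which defines Probit and Tobit. We first characterize the sharp set for Tobit with arbitrary instrument support. Our main result, Proposition~\ref{p:main}, then shows that the set is an interval and gives its endpoints. It requires any one of three conditions: an index with unbounded support, a smooth reduced form, or a first-stage residual with one light tail. The smoothness condition covers the Tobit models of EKZ. We do not assume finite variances or nonvanishing characteristic functions.

The length of the interval is at most the squared coefficient times the variance of the largest normal convolution factor of the observed first-stage residual. Many distributions have no such factor, among them the Laplace, logistic, and Student distributions and every distribution that is bounded on one side. In these cases a single noisy measurement and an instrument separate the two sources of endogeneity exactly. We also show that the Gaussian bounds are sharp only in an essentially Gaussian model, and that the constant in our tail condition cannot be lowered. Finally, we determine which distributions of the heterogeneity other than the normal always lead to an interval.

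The idea that identification fails when a normal factor can be moved between unobservables goes back to \citet{Rei}; see \citet{BM} for several regressors. Those papers study linear regression coefficients without instruments. \citet{Mat} and \citet{SVB} identify an unknown normal variance in a univariate convolution by restricting the other summand. Here the convolution is hidden by censoring, and the information about the other summand comes from the first stage. Continuing a characteristic function analytically, to avoid assumptions on its zeros, is a device also used by \citet{GLL}. Our tail argument adapts the proof of the uncertainty principle of \citet{Har}, whose half-space versions are discussed by \citet{EKPV}. Other work on these models relaxes different assumptions. \citet{CKR} drop the first stage and bound the Tobit coefficients, and \citet{TW} allow violations of the exclusion restriction in Probit. Neither separates measurement error from heterogeneity.

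Sections~\ref{s:model} and~\ref{s:analysis} treat Tobit, and Section~\ref{s:probit} treats Probit. Section~\ref{s:ape} covers average partial effects, and Section~\ref{s:num} gives an example. Section~\ref{s:relax} allows non-normal heterogeneity. Proofs are in the Appendix.

\section{The Model}\label{s:model}

We observe $(Y,X,Z,W)$, where $X$ is a scalar and
\begin{equation}\label{e:model}
Y=m(\theta_1X^*+\theta_2'W+U^*),\qquad X^*=\pi_1'Z+\pi_2'W+V^*,\qquad X=X^*+\varepsilon .
\end{equation}
Until Section~\ref{s:probit}, $m(y)=\max(y,0)$. The intercepts are absorbed in $U^*$ and $V^*$. Write $S=(Z',W')'$, $\theta=(\theta_1,\theta_2')'$, and $\pi=(\pi_1',\pi_2')'$.

\begin{assumption}\label{a:1}
(i) $U^*\sim N(\mu,\sigma^2)$.
(ii) $S$, $(U^*,V^*)$, and $\varepsilon$ are mutually independent, and $\E[\varepsilon]=0$.
(iii) $\pi_1\neq0$, $\theta_1\neq0$, and no nonzero linear combination of $S$ is almost surely constant.
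(iv) In the Tobit model, $P(Y>0\mid S)>0$ almost surely.
\end{assumption}

We set aside $\theta_1=0$ because the outcome equation then does not involve $X^*$. Constants count as normal variables with variance zero. A \emph{structure} is a choice of coefficients and distributions satisfying the maintained assumptions. It is \emph{compatible} if it generates the distribution of the data. An object is \emph{identified} if it is the same in all compatible structures. The sharp identified set $\I$ consists of the values of $\Var(U^*)$ in compatible structures.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $\sigma>0$, the effects of the $j$th covariate on the mean outcome and on the probability of a positive outcome, at $(X^*,W')'=h$, are
\begin{equation}\label{e:pe}
PE_j^{\rm Tob}(h)=\Phi\Big(\frac{\mu+\theta'h}{\sigma}\Big)\theta_j,\qquad
PE_j^{\Pr}(h)=\phi\Big(\frac{\mu+\theta'h}{\sigma}\Big)\frac{\theta_j}{\sigma}.
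\end{equation}

We write $\varphi_\xi$ for the characteristic function (c.f.) of $\xi$, and $G$ for a standard normal variable independent of everything else. Define
\begin{align*}
g(\xi)&=\max\{a\ge0:\ \varphi_\xi(t)e^{at^2/2}\text{ is a c.f.}\},\\
g(\xi\mid\zeta)&=\max\{a\ge0:\ \varphi_{\xi,\zeta}(t,\tau)e^{at^2/2}\text{ is a c.f.}\}.
\end{align*}
Both sets are intervals containing zero. They are bounded because a c.f.\ has modulus at most one, and closed by L\'evy's continuity theorem. Thus $g(\xi)$ is the variance of the largest normal factor of $\xi$, and $g(\xi\mid\zeta)\le g(\xi)$ is that of the largest one that is also independent of $\zeta$. For independent summands, $g(\xi_1+\xi_2)\ge g(\xi_1)+g(\xi_2)$.

If $g(\xi)>0$, then $\xi$ has a strictly positive real-analytic density, and $|\varphi_\xi(t)|\le e^{-g(\xi)t^2/2}$. Hence $g(\xi)=0$ if $\xi$ has an atom, a support other than $\mathbb R$, a non-analytic density, or a c.f.\ without Gaussian decay.

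\section{Analysis of the Model}\label{s:analysis}

Define
\[
\eta=-\theta_1\varepsilon,\qquad U=U^*+\eta,\qquad V=V^*+\varepsilon,\qquad R=U+\theta_1V=U^*+\theta_1V^* .
\]
The measurement error cancels in $R$, so $\eta$ is independent of $(U^*,R)$. The reduced form is
\begin{equation}\label{e:rf}
Y=m(\delta'S+R),\qquad X=\pi'S+V,\qquad \delta=\big(\theta_1\pi_1',\ (\theta_1\pi_2+\theta_2)'\big)' .
\end{equation}
In this notation, the interval in Proposition~1 of EKZ is\footnote{EKZ write the lower endpoint as the maximum of this ratio and $\Var(U)-\theta_1^2\Var(V)$. The ratio is never the smaller of the two, since it equals $\Var(U)-\min_b\Var(U-bR)$ and $U-R=-\theta_1V$.}
\[
\I_{\rm Gauss}=\left[\frac{\Cov(U,R)^2}{\Var(R)},\ \Var(U)\right].
\]

\paragraph{The Identified Set}
Censoring hides the values of $R$ below $r_0=-\operatorname{ess\,sup}\delta'S\in[-\infty,\infty)$. Let
\[
T=\max(R,r_0),\qquad \widetilde U=T-\theta_1V=\max(U,\ r_0-\theta_1V).
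\]
The error-free counterpart of $\widetilde U$ is $A=T-\theta_1V^*$. It equals $U^*$ when $T>r_0$, and it is never below $U^*$. So if $U^*\sim N(\alpha,v)$, then for all Borel sets $B$ and all $u\in\mathbb R$,
\begin{equation}\label{e:dom}
P(A\in B,\ T>r_0)\le P(\alpha+\sqrt v\,G\in B),\qquad P(A\le u)\le P(\alpha+\sqrt v\,G\le u).
\end{equation}
These two inequalities and independence exhaust the content of the model.

\begin{proposition}\label{p:general}
Under Assumption~\ref{a:1}, $\theta$, $\pi$, $r_0$, and the law of $(\widetilde U,T)$ are identified. A pair $(\alpha,v)$ belongs to the sharp identified set for $(\mu,\sigma^2)$ if and only if $(\widetilde U,T)$ has the law of $(A+e,T)$, where $(A,T)$ satisfies \eqref{e:dom}, and $e$ has mean zero and is independent of $(A,T)$.
\end{proposition}

This characterization still involves the unknown distribution of $e$. We next remove it.

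\paragraph{Bounds on $\sigma^2$}
Call the reduced form \emph{complete} if $\theta$, $\pi$, and the law of $(V,R)$ are identified, possibly under a maintained restriction on these objects alone. In that case we reset $r_0=-\infty$, so that $T=R$ and $\widetilde U=U$. By Proposition~\ref{p:general}, either of the following gives completeness.
\begin{itemize}
\item[(C1)] The support of $\delta'S$ is unbounded above.
\item[(C2)] It is maintained that $r\mapsto\E[e^{itV}1\{R>r\}]$ is real-analytic on $\mathbb R$ for every $t$.
\end{itemize}
Indeed, the function in (C2) is identified on a half-line and hence everywhere. EKZ use this continuation argument for their mixtures, which satisfy (C2) when the components of $(U,V)$ are nonsingular. Condition (C2) also holds if $U^*=U_0+cG$ with $c>0$ and $G$ independent of $(U_0,V^*)$, because the function is then $\E[e^{itV}\Phi((U_0+\theta_1V^*-r)/c)]$. This includes the usual control variable specification with arbitrary $\varepsilon$, and any nonsingular Gaussian copula with an arbitrary marginal for $V^*$.

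A third route needs neither large support nor smoothness. Measure the upper tail of $\xi$ by
\[
\kappa(\xi)=\limsup_{x\to+\infty}\frac{2}{x^2}\log\E[e^{x\xi}]\in[0,\infty].
\]
For normal $\xi$ this is the variance, and it is zero if $\xi$ is bounded above.

\begin{assumption}\label{a:2}
Either the reduced form is complete, or
\begin{equation}\label{e:tail}
\kappa(\widetilde U)>2\kappa(-\theta_1V).
\end{equation}
\end{assumption}

Like (C1), condition \eqref{e:tail} is a property of the observed distribution, so it excludes no compatible structure. It holds, for example, if $\sigma>0$ and $\theta_1V$ is bounded below.

Choose $t_0>0$ such that $\varphi_U$ has no zero in $(-t_0,t_0)$, and let
\[
\psi_v(t,\tau)=e^{it\E[U]-vt^2/2}\ \frac{\varphi_{\widetilde U,T}(t,\tau)}{\varphi_U(t)},\qquad |t|<t_0,\ \tau\in\mathbb R .
\]
Let $\mathcal A$ be the set of $v\ge0$ for which $\psi_v$ agrees on this strip with the c.f.\ of a pair $(A,T)$ that satisfies \eqref{e:dom} with $\alpha=\E[U]$. In the complete case \eqref{e:dom} is automatic, since $\psi_v(\cdot,0)$ is a normal c.f. The following is our main result.

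\begin{proposition}\label{p:main}
Suppose Assumptions~\ref{a:1} and~\ref{a:2} hold.
\begin{itemize}
\item[(a)] The law of $U$ is identified, $\mu=\E[U]$, and the sharp identified set for $\sigma^2$ is
\[
\I=[\underline\sigma^2,\overline\sigma^2],\qquad \underline\sigma^2=\min\mathcal A,\qquad \overline\sigma^2=g(U).
\]
Each point of $\I$ determines the laws of $\varepsilon$ and $V^*$.
\item[(b)] In every compatible structure,
\[
\overline\sigma^2=\sigma^2+\theta_1^2g(\varepsilon),\qquad
\sigma^2-\theta_1^2g(V^*\mid T)\ \le\ \underline\sigma^2\ \le\ \sigma^2-\theta_1^2g(V^*\mid R).
\]
In the complete case, therefore,
\begin{equation}\label{e:exact}
\I=\big[\sigma^2-\theta_1^2g(V^*\mid R),\ \sigma^2+\theta_1^2g(\varepsilon)\big],
\end{equation}
and $\sigma^2$ is point identified if and only if $g(V^*\mid R)=g(\varepsilon)=0$.
\item[(c)] The length of $\I$ is at most $\theta_1^2\{g(V^*)+g(\varepsilon)\}\le\theta_1^2g(V)$. In particular, $\sigma^2$ is point identified if the first-stage residual $V$ has no normal factor.
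\end{itemize}
\end{proposition}

\paragraph{Partial Effects}
Since $\mu$ and $\theta$ are identified, the sharp set for the partial effects is traced out by \eqref{e:pe} as $\sigma^2$ ranges over the positive points of $\I$. When $g(V)=0$ they are all point identified. For instance, suppose $\sigma>0$, $X\ge0$, and $\theta_1>0$. Then $V$ is bounded below, which gives both \eqref{e:tail} and $g(V)=0$. In this case Assumption~\ref{a:1} alone identifies the partial effects and the law of the measurement error, even with a binary instrument.

\paragraph{Comparison with the Gaussian Bounds}

\begin{proposition}\label{p:compare}
Suppose Assumption~\ref{a:1} holds and the reduced form is complete.
\begin{itemize}
\item[(a)] Let $U$ and $R$ have finite variances, with $\Var(R)>0$, and put $b=\Cov(U,R)/\Var(R)$. Then $\I\subseteq\I_{\rm Gauss}$. The upper endpoints coincide if and only if $U$ is normal. The lower endpoints coincide if and only if $bR$ is normal and $U-bR$ is independent of $R$.
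\item[(b)] Let the data come from the mixture model of EKZ: $\varepsilon$ is a finite mixture of normals, and $(U^*,V^*)$ is a finite mixture of bivariate normals, each with first marginal $N(\mu,\sigma^2)$. Suppose the resulting components of $(U,V)$ are nonsingular. Then $\I$ is the intersection of the intervals $\I_{\rm Gauss}$ of these components.
\end{itemize}
\end{proposition}

Thus Proposition~\ref{p:main} contains Propositions~1 and~3 of EKZ, and shows that their intervals do not widen when (C2) replaces their parametric assumptions. When $b\ne0$, it strictly improves on $\I_{\rm Gauss}$ unless $(U,V)$ is jointly normal.

\paragraph{The Role of Assumption~\ref{a:2}}
Some condition of this kind is needed, and the constant in \eqref{e:tail} is exact.

\begin{proposition}\label{p:sharp}
Suppose only Assumption~\ref{a:1} is maintained.
\begin{itemize}
\item[(a)] There is a structure with a binary instrument, $\kappa(\widetilde U)=2\kappa(-\theta_1V)=2$, and $g(V)=0$, for which $\I$ contains both $1$ and $2$.
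\item[(b)] Let the true $(U,V)$ be normal and nonsingular, and let $r_0>-\infty$. If $\Var(U)>\theta_1^2\Var(V)$, then $\I=\I_{\rm Gauss}$. If $\Var(U)<\theta_1^2\Var(V)$, then $\I$ contains values above $\Var(U)$.
\end{itemize}
\end{proposition}

\paragraph{Computation}
Since $\eta$ is a factor of both $U$ and $-\theta_1V$, every $t$ gives the simple bounds
\[
|\varphi_V(\theta_1t)|\ \le\ |\varphi_\eta(t)|=e^{\sigma^2t^2/2}|\varphi_U(t)|\ \le\ 1 .
\]
If $\limsup_{t\to\infty}t^{-2}\log|\varphi_V(t)|=0$, they yield the closed form $\sigma^2=\inf_{t\ne0}\{-2t^{-2}\log|\varphi_U(t)|\}$.

In the complete case the endpoints can always be approximated using finite matrices, in the spirit of the moment matrices of \citet{Lin}. Let $(t_k,\tau_k)_{k\ge1}$ be dense in $\mathbb R^2$. Let $\I_n$ be the set of $v\ge0$ for which
\[
\Big[\varphi_U(t_k-t_l)e^{v(t_k-t_l)^2/2}\Big]_{k,l\le n}
\quad\text{and}\quad
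\Big[\psi_v(t_k-t_l,\tau_k-\tau_l)\Big]_{k,l\le n:\ |t_k|,|t_l|<t_0/2}
\]
are both positive semidefinite.

\begin{proposition}\label{p:compute}
Under Assumption~\ref{a:1} with a complete reduced form, the sets $\I_n$ are nested closed intervals, and $\bigcap_n\I_n=\I$.
\end{proposition}

These are population statements, and we do not develop inference. The results of \citet{Mat} for the univariate problem suggest that the sharp endpoints can in general be estimated only at slow rates.

\section{Probit}\label{s:probit}

Now let $m(y)=1\{y>0\}$. Reorder the exogenous variables as $S=(S_a,S_b')'$, where $S_a$ is a scalar whose coefficient $\delta_a$ in \eqref{e:rf} is nonzero. It may be an instrument or a component of $W$. We fix the scale by $|\delta_a|=1$.

\begin{proposition}\label{p:probit}
Under Assumption~\ref{a:1}, Propositions~\ref{p:main}, \ref{p:compare}, and~\ref{p:compute} hold for Probit whenever the reduced form is complete. It is complete if, almost surely, the law of $S_a$ given $S_b$ has support $\mathbb R$. It is also complete if that law almost surely has no atoms and (C2) is maintained.
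\end{proposition}

The effect $PE_j^{\Pr}(h)$ does not depend on the normalization, and it is again point identified if $g(V)=0$. If all exogenous variables are discrete, completeness must come from a further restriction on the reduced form, such as the normality used by EKZ. We do not characterize the Probit set when completeness fails.

\section{Average Partial Effects}\label{s:ape}

Averaging \eqref{e:pe} over $(X^*,W)$ requires the law of $V^*$, which varies across compatible structures. In the setting of Proposition~\ref{p:main}, let $\underline V^*$ be independent of $S$ and have the law attached to $\underline\sigma^2$. By equation \eqref{e:path} in the Appendix, the law of $\theta_1V^*$ attached to $v\in\I$ is that of $\theta_1\underline V^*+\sqrt{v-\underline\sigma^2}\,G$. Put $\omega_v=\sqrt{2v-\underline\sigma^2}$. Integrating out $G$ gives, for $v>0$,
\[
APE_j^{\rm Tob}(v)=\E\Big[\Phi\Big(\frac{\mu+\delta'S+\theta_1\underline V^*}{\omega_v}\Big)\Big]\theta_j,\qquad
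APE_j^{\Pr}(v)=\E\Big[\phi\Big(\frac{\mu+\delta'S+\theta_1\underline V^*}{\omega_v}\Big)\Big]\frac{\theta_j}{\omega_v}.
\]
The sharp sets are the ranges of these functions. As in the Gaussian model, only a scalar needs to be varied.

\section{Numerical Illustration}\label{s:num}

We take the design of EKZ with $U^*$ independent of $V^*$. Thus $Z\sim N(0,1)$, $\pi_1=1$, $\theta_1=2$, $U^*\sim N(1,1)$, and $V^*$ and $\varepsilon$ have mean zero and variance one. We let each of the last two be normal or Laplace. Condition (C1) holds, and $\I_{\rm Gauss}=[0.2,5]$ in all four cases.

In \eqref{e:exact}, $\theta_1^2g(V^*\mid R)=0.8$ for normal $V^*$, and $\theta_1^2g(\varepsilon)=4$ for normal $\varepsilon$. Each term is zero in the Laplace case. The resulting sharp sets, with the effects evaluated at $X^*=0$, are as follows.

\begin{center}
\begin{tabular}{llccc}
\hline\hline
$V^*$ & $\varepsilon$ & $\I$ & $PE_1^{\rm Tob}$ & $PE_1^{\Pr}$\\ \hline
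normal & normal & $[0.2,5]$ & $[1.35,1.97]$ & $[0.15,0.48]$\\
normal & Laplace & $[0.2,1]$ & $[1.68,1.97]$ & $[0.15,0.48]$\\
Laplace & normal & $[1,5]$ & $[1.35,1.68]$ & $[0.32,0.48]$\\
Laplace & Laplace & $\{1\}$ & $1.68$ & $0.48$\\
\hline\hline
\end{tabular}
\end{center}

Treating all endogeneity as structural sets $\sigma^2=5$ in \eqref{e:pe}. In the second and fourth rows the data rule this value out.

\section{Relaxing Normality of the Heterogeneity}\label{s:relax}

Replace Assumption~\ref{a:1}(i) by the requirement that $U^*$ has the law of $\mu+\sigma L$, where $\sigma\ge0$ and $L$ has a known nondegenerate law with mean zero. Logistic $L$ gives IV-Logit. Our sufficient conditions for completeness do not use normality and remain valid. Let $\mathcal J$ be the sharp identified set for $\sigma$.

The variable $L$ is \emph{self-decomposable} if, for each $c\in(0,1)$, it has the law of $cL$ plus an independent variable. The normal, logistic, Laplace, Gumbel, and Student laws have this property \citep{SvH}.

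\begin{proposition}\label{p:link}
Consider the model just described, with a complete reduced form.
\begin{itemize}
\item[(a)] The set $\mathcal J$ is an interval for every structure if and only if $L$ is self-decomposable.
\item[(b)] If $V$ is normal and $L$ is not, then $\mathcal J$ is a single point.
\end{itemize}
\end{proposition}

With a normal first-stage residual, then, normal heterogeneity is the only choice of $L$ for which the scale can fail to be point identified.

\section{Conclusion}

The identified set for partial effects in IV-Probit and IV-Tobit can be found without parametric assumptions on the first-stage disturbance or the measurement error. Under our conditions, the only ambiguity about the partial effects is a normal factor that can be assigned either to the heterogeneity or to the measurement error. Gaussian mixtures with nondegenerate components always contain such a factor. When the first-stage residual contains none, the partial effects are point identified.

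\begin{thebibliography}{99}
\bibitem[Ben-Moshe(2021)]{BM} Ben-Moshe, D. (2021): ``Identification of Linear Regressions with Errors in All Variables,'' \emph{Econometric Theory}, 37; arXiv:1404.1473.
\bibitem[Chesher et al.(2023)]{CKR} Chesher, A., D. Kim, and A. M. Rosen (2023): ``IV Methods for Tobit Models,'' \emph{Journal of Econometrics}, 235.
\bibitem[Cram\'er(1936)]{Cra} Cram\'er, H. (1936): ``\"Uber eine Eigenschaft der normalen Verteilungsfunktion,'' \emph{Mathematische Zeitschrift}, 41.
\bibitem[Escauriaza et al.(2012)]{EKPV} Escauriaza, L., C. E. Kenig, G. Ponce, and L. Vega (2012): ``Uniqueness Properties of Solutions to Schr\"odinger Equations,'' \emph{Bulletin of the American Mathematical Society}, 49.
\bibitem[Evdokimov et al.(2024)]{EKZ} Evdokimov, K. S., I. Kalnina, and A. Zeleneev (2024): ``Marginal Effects for Probit and Tobit with Endogeneity,'' arXiv:2306.14862, version of December 2024.
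\bibitem[Gassiat et al.(2022)]{GLL} Gassiat, E., S. Le Corff, and L. Leh\'ericy (2022): ``Deconvolution with Unknown Noise Distribution Is Possible for Multivariate Signals,'' \emph{Annals of Statistics}, 50.
\bibitem[Hardy(1933)]{Har} Hardy, G. H. (1933): ``A Theorem Concerning Fourier Transforms,'' \emph{Journal of the London Mathematical Society}, 8.
\bibitem[Koosis(1988)]{Koo} Koosis, P. (1988): \emph{The Logarithmic Integral I}, Cambridge University Press.
\bibitem[Lindsay(1989)]{Lin} Lindsay, B. G. (1989): ``Moment Matrices: Applications in Mixtures,'' \emph{Annals of Statistics}, 17.
\bibitem[Manski(1988)]{Man} Manski, C. F. (1988): ``Identification of Binary Response Models,'' \emph{Journal of the American Statistical Association}, 83.
\bibitem[Matias(2002)]{Mat} Matias, C. (2002): ``Semiparametric Deconvolution with Unknown Noise Variance,'' \emph{ESAIM: Probability and Statistics}, 6.
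\bibitem[Powell(1986)]{Pow} Powell, J. L. (1986): ``Censored Regression Quantiles,'' \emph{Journal of Econometrics}, 32.
\bibitem[Reiers{\o}l(1950)]{Rei} Reiers{\o}l, O. (1950): ``Identifiability of a Linear Relation between Variables Which Are Subject to Error,'' \emph{Econometrica}, 18.
\bibitem[Rivers and Vuong(1988)]{RV} Rivers, D. and Q. H. Vuong (1988): ``Limited Information Estimators and Exogeneity Tests for Simultaneous Probit Models,'' \emph{Journal of Econometrics}, 39.
\bibitem[Schwarz and Van Bellegem(2010)]{SVB} Schwarz, M. and S. Van Bellegem (2010): ``Consistent Density Deconvolution under Partially Known Error Distribution,'' \emph{Statistics and Probability Letters}, 80.
\bibitem[Smith and Blundell(1986)]{SB} Smith, R. J. and R. W. Blundell (1986): ``An Exogeneity Test for a Simultaneous Equation Tobit Model with an Application to Labor Supply,'' \emph{Econometrica}, 54.
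\bibitem[Steutel and van Harn(2004)]{SvH} Steutel, F. W. and K. van Harn (2004): \emph{Infinite Divisibility of Probability Distributions on the Real Line}, Marcel Dekker.
\bibitem[Taylor and Wulff(2026)]{TW} Taylor, L. and J. N. Wulff (2026): ``Plausibly Exogenous Instruments in Probit Models: Sensitivity Bounds for Average Partial and Interaction Effects,'' arXiv:2611.23438.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Appendix}

We use three classical facts. The first is due to \citet{Cra}. For the other two, see \citet[Chapter III]{Koo}.
\begin{itemize}
\item[(F1)] If a sum of two independent variables is normal, both are normal.
\item[(F2)] (Phragm\'en--Lindel\"of.) Let $H$ be holomorphic in a sector of opening less than $\pi/2$, continuous on its closure, and bounded on its sides. If $|H(z)|\le Ke^{\beta|z|^2}$ for some constants $K$ and $\beta$, then $H$ is bounded in the sector.
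\item[(F3)] Let $H\not\equiv0$ be bounded and continuous on $\{\operatorname{Re}z\ge0\}$ and holomorphic in the interior. Then $\int(1+y^2)^{-1}\log|H(iy)|\,dy>-\infty$.
\end{itemize}

\subsection{Proof of Proposition~\ref{p:general}}

\emph{The reduced form.} The lower median of $X$ given $S$ is $\pi'S$ plus a constant, so Assumption~\ref{a:1}(iii) identifies $\pi$.

For $\delta$ we use the equivariance of quantiles, as in \citet{Pow}. The $p$th quantile of $Y$ given $S=s$ is $\max(\delta's+Q_R(p),0)$, where $Q_R$ is the quantile function of $R$. For almost every $s$ it is positive when $p$ is close to one. If $(\delta^\circ,R^\circ)$ comes from another compatible structure, it follows that
\[
(\delta-\delta^\circ)'s=\lim_{p\uparrow1}\{Q_{R^\circ}(p)-Q_R(p)\}\quad\text{for almost every }s.
\]
The right side does not depend on $s$, so $\delta=\delta^\circ$. This identifies $r_0$, and also $\theta$ by \eqref{e:rf} and $\pi_1\ne0$.

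For almost every $s$, the law of $(X-\pi's,\,Y-\delta's)$ given $S=s$ is that of $(V,\max(R,-\delta's))$. Letting $-\delta's\to r_0$ along such points identifies the law of $(V,T)$, or equivalently that of $(\widetilde U,T)$. Conversely, $Y=\max(\delta'S+T,0)$ almost surely. Hence any structure with the right coefficients and the right laws of $S$ and $(\widetilde U,T)$ is compatible.

\emph{Necessity.} In a compatible structure with $U^*\sim N(\alpha,v)$, take $A=T-\theta_1V^*$ and $e=\eta$.

\emph{Sufficiency.} Given $(A,T,e)$, let $p_0=P(T=r_0)$. By the first inequality in \eqref{e:dom},
\[
\rho(B)=P(\alpha+\sqrt v\,G\in B)-P(A\in B,\ T>r_0)
\]
is a nonnegative measure of mass $p_0$. By the second, $\rho((-\infty,u])\ge P(A\le u,\ T=r_0)$ for all $u$.

Set $U^*=A$ on $\{T>r_0\}$. If $p_0>0$, then $\rho/p_0$ is stochastically smaller than the law of $A$ given $T=r_0$. Quantile coupling, with an auxiliary independent uniform variable, defines $U^*$ on $\{T=r_0\}$ so that $U^*\le A$ and its conditional law is $\rho/p_0$. Then $U^*\sim N(\alpha,v)$.

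Put $V^*=(T-A)/\theta_1$ and $\varepsilon=-e/\theta_1$, and draw $S$ independently. In this structure $R=T-(A-U^*)$, so $\max(R,r_0)=T$. Also $T-\theta_1V=A+e$. The structure therefore satisfies Assumption~\ref{a:1} and is compatible. \hfill$\square$

\medskip
The last two parts of this proof apply to any complete reduced form, with $r_0=-\infty$. The constructed structure then reproduces the law of $(V,R)$, so it satisfies any maintained restriction on the reduced form. We use the characterization in this case too.

\subsection{Proof of Proposition~\ref{p:main}}

\emph{Step 1: the law of $U$ is identified.} This is immediate in the complete case. Suppose $r_0$ is finite and \eqref{e:tail} holds, and put $k=\kappa(-\theta_1V)<\infty$.

Every random variable $\xi$ satisfies $\liminf_{x\to\infty}x^{-2}\log\E[e^{x\xi}]\ge0$. In any compatible structure, $-\theta_1V=-\theta_1V^*+\eta$ is an independent sum, so $\kappa(\eta)\le k$. If the structure has variance $v$, then $\kappa(U)\le v+k$. Since $\widetilde U=\max(U,r_0-\theta_1V)$, also $\kappa(\widetilde U)\le v+k$. By \eqref{e:tail}, $v>k$.

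Take two compatible structures, with variances $v_1$ and $v_2$, and choose $k<k'<\min(v_1,v_2)$. Let $M_j(z)=\E[e^{zU}]$ in structure $j$. Each $M_j$ is continuous on $\{\operatorname{Re}z\ge0\}$ and holomorphic in the interior. For real $x\ge0$,
\[
0\le M_j(x)-\E[e^{x\widetilde U}1\{T>r_0\}]\le\E[e^{x(r_0-\theta_1V)}]\le Ke^{k'x^2/2}
\]
for some constant $K$. The subtracted term is the same in both structures. Hence
\[
H(z)=\{M_1(z)-M_2(z)\}\,e^{-k'z^2/2}
\]
is bounded on the positive real axis.

The normal factor of $U$ gives $|M_j(x+iy)|\le e^{-v_jy^2/2}M_j(x)$. Since $\kappa(U)$ is finite, there are $K',\beta>0$ such that
\begin{equation}\label{e:H}
|H(x+iy)|\le K'e^{\beta x^2-\gamma y^2}\quad(x\ge0),\qquad \gamma=\tfrac12\{\min(v_1,v_2)-k'\}>0 .
\end{equation}
So $H$ is bounded where $\gamma y^2\ge\beta x^2$. The rest of the half-plane consists of two sectors, each between the real axis and one of the rays $y=\pm x\sqrt{\beta/\gamma}$. Each has opening less than $\pi/2$, and $H$ is bounded on its sides. By (F2), $H$ is bounded on the whole half-plane.

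By \eqref{e:H}, $\log|H(iy)|\le\log K'-\gamma y^2$, so the integral in (F3) equals $-\infty$. Therefore $H\equiv0$, and the two structures have the same $\varphi_U$. Finally, $\E[\eta]=0$ gives $\mu=\E[U]$.

\emph{Step 2: the measurement error.} In a compatible structure with variance $v$, the c.f.\ of $\eta$ must be
\[
\chi_v(t)=\varphi_U(t)e^{-i\mu t+vt^2/2}.
\]
This is a c.f.\ exactly when $v\le g(U)$. The corresponding law is then integrable with mean zero, because its convolution with $N(\mu,v)$ is the law of $U$.

\emph{Step 3: the set $\mathcal A$.} Fix a compatible structure, with variance $\sigma^2$. Let $A_0=T-\theta_1V^*$, and define on all of $\mathbb R^2$
\[
\Psi_v(t,\tau)=\varphi_{A_0,T}(t,\tau)\,e^{(\sigma^2-v)t^2/2}.
\]
Since $\varphi_{\widetilde U,T}=\varphi_{A_0,T}\,\chi_{\sigma^2}$, we have
\begin{equation}\label{e:factor}
\Psi_v(t,\tau)\chi_v(t)=\varphi_{\widetilde U,T}(t,\tau)\quad\text{for all }t,\tau .
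\end{equation}
In particular $\Psi_v=\psi_v$ for $|t|<t_0$, and $\sigma^2\in\mathcal A$. As the structure was arbitrary, $\I\subseteq\mathcal A$.

Let $v\in\mathcal A$, and let $(A,T)$ be a pair as in the definition of $\mathcal A$. By the second inequality in \eqref{e:dom}, $\E[e^{-xA}]$ and $\E[e^{-xA_0}]$ are finite for all $x\ge0$. So for fixed $\tau$, the difference $\varphi_{A,T}(\cdot,\tau)-\Psi_v(\cdot,\tau)$ extends continuously to the closed upper half-plane and is holomorphic in its interior. It vanishes on $(-t_0,t_0)$. By Schwarz reflection and the identity theorem it vanishes everywhere. Thus $v\in\mathcal A$ if and only if $\Psi_v$ itself is the c.f.\ of a pair $(A_{[v]},T)$ satisfying \eqref{e:dom} with $\alpha=\mu$.

If $v\in\mathcal A$ and $v'>v$, adding $\sqrt{v'-v}\,G$ to $A_{[v]}$ turns $\Psi_v$ into $\Psi_{v'}$. Both inequalities in \eqref{e:dom} are preserved under this convolution. Hence $v'\in\mathcal A$, and
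\begin{equation}\label{e:path}
(A_{[v']},T)\overset{d}{=}(A_{[v]}+\sqrt{v'-v}\,G,\ T).
\end{equation}

The set $\mathcal A$ is also closed. If $v_n\in\mathcal A$ and $v_n\to v$, L\'evy's theorem shows that $(A_{[v_n]},T)$ converges weakly to a pair $(A,T)$ with c.f.\ $\Psi_v$. Stochastic order is preserved under weak limits, which gives the second inequality in \eqref{e:dom}. For bounded continuous $f\ge0$ and continuous $0\le q\le1_{(r_0,\infty)}$, passing to the limit gives $\E[f(A)q(T)]\le\E[f(\mu+\sqrt v\,G)]$. Letting $q$ increase to the indicator gives the first inequality. We conclude that $\mathcal A=[\underline\sigma^2,\infty)$.

\emph{Step 4: part (a).} We have shown that $\I\subseteq\mathcal A\cap[0,g(U)]$. For $v$ in this intersection, take $(A_{[v]},T)$ and an independent $e$ with c.f.\ $\chi_v$. By \eqref{e:factor} and Proposition~\ref{p:general}, $v\in\I$. In any compatible structure with variance $v$, $\eta$ has c.f.\ $\chi_v$, and $(T-\theta_1V^*,T)$ has c.f.\ $\Psi_v$ by Step 3. So $v$ determines the laws of $\varepsilon$ and $V^*$.

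\emph{Step 5: parts (b) and (c).} From $\chi_v(t)=\varphi_\eta(t)e^{(v-\sigma^2)t^2/2}$ we obtain $g(U)=\sigma^2+g(\eta)=\sigma^2+\theta_1^2g(\varepsilon)$. Equation \eqref{e:path} with $v=\underline\sigma^2$ and $v'=\sigma^2$ gives
\[
\sigma^2-\underline\sigma^2\le g(A_0\mid T)=\theta_1^2g(V^*\mid T).
\]
For the other bound, let $a=g(U^*\mid R)=\theta_1^2g(V^*\mid R)$, and write $(U^*,R)\overset{d}{=}(U^\circ+\sqrt a\,G,R)$. Dividing c.f.'s shows that $U^\circ\sim N(\mu,\sigma^2-a)$. The structure with unobservables
\[
\big(U^\circ,\ (R-U^\circ)/\theta_1,\ \varepsilon-\sqrt a\,G/\theta_1\big)
\]
has the same law of $(U,R)$, so $\sigma^2-a\in\I$. This proves (b). Part (c) follows from $g(V^*\mid T)\le g(V^*)$ and $g(V^*)+g(\varepsilon)\le g(V)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:compare}}

(a) Clearly $g(U)\le\Var(U)$, with equality exactly when $U$ is normal. In any compatible structure, $\Cov(U^*,R)=\Cov(U,R)$. As in EKZ, the Cauchy--Schwarz inequality gives $\Var(U^*)\ge b^2\Var(R)$.

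If equality holds, $U^*-bR$ is constant. Then $bR$ is normal, and $U-bR$ equals $\eta$ plus a constant, so it is independent of $R$. Conversely, under these two conditions, $A=\mu+b(R-\E[R])$ and $e=U-A$ satisfy Proposition~\ref{p:general} with $v=b^2\Var(R)$.

(b) If $\xi$ is a finite normal mixture whose smallest component variance is $w$, then $g(\xi)=w$. Indeed, $\varphi_\xi(t)e^{wt^2/2}$ is the c.f.\ of a law with an atom, which has no further normal factor. Hence $\overline\sigma^2=g(U)$ is the smallest component variance of $U$.

Let $w_j=\sigma^2-\Cov_j(U^*,R)^2/\Var_j(R)$, where the moments refer to the $j$th component of $(U^*,V^*)$. Nonsingularity ensures $\Var_j(R)>0$. Given $R=r$, $U^*$ is a normal mixture with variances $w_j$ and positive weights. A normal factor independent of $R$ is a factor of almost every such conditional law, so $g(U^*\mid R)\le\min_jw_j$. Equality holds because subtracting $\min_jw_j$ from the variance of $U^*$ leaves each component covariance matrix of $(U^*,R)$ positive semidefinite.

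By \eqref{e:exact}, $\underline\sigma^2=\max_j\Cov_j(U^*,R)^2/\Var_j(R)$. Adding a component of $\eta$ to $U^*$ changes neither of these moments. So $\underline\sigma^2$ is the largest lower endpoint of the component intervals. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:sharp}}

(a) Let $\theta_1=\pi_1=1$, omit $W$, and let $Z$ take the values $-1$ and $0$. Let $U^*\sim N(0,1)$ and $V^*=0$. Choose a nonzero smooth function $f$ supported in $[-2,-1]$, and let $\eta=-\varepsilon$ have density $\phi+\lambda f''$. For small $\lambda>0$ this is a probability density with mean zero. It is not analytic, so $g(V)=0$.

Here $r_0=0$, $T=\max(U^*,0)$, and $\widetilde U=T+\eta$. Both $\E[e^{xT}]$ and $\E[e^{x\eta}]$ are asymptotic to $e^{x^2/2}$ as $x\to\infty$. Thus $\kappa(-V)=1$ and $\kappa(\widetilde U)=2$. By construction, $1\in\I$.

To show that $2\in\I$, apply Proposition~\ref{p:general} with $A=\widetilde U$, $e=0$, and $(\alpha,v)=(0,2)$. Writing $N(0,2)$ as the law of $U^*+G$, the two inequalities in \eqref{e:dom} become, for all $u$,
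\begin{align*}
\lambda\int_0^\infty\phi(x)f''(u-x)\,dx&\le\int_{-\infty}^0\phi(x)\phi(u-x)\,dx,\\
\lambda\,\E[f'(u-T)]&\le\E[\Phi(u-U^*)-\Phi(u-T)].
\end{align*}
Both right sides are positive and continuous in $u$. Both left sides vanish for $u<-2$, and they are $O(\lambda)$ uniformly on $[-2,0]$.

For $u\ge0$, only values of $x$ or $T$ in $[u+1,u+2]$ contribute on the left. So the left sides are at most $\lambda K\phi(u+1)$, where $K=\max(\sup|f'|,\sup|f''|)$. Restricting to $x\in[-1,0]$ shows that the first right side is at least $\{\Phi(0)-\Phi(-1)\}\phi(u+1)$. Restricting to $U^*\le-1$ shows that the second is at least $\Phi(-1)\phi(u+1)$. Both inequalities therefore hold for all $u$ when $\lambda$ is small.

(b) Let $v_U$ be the variance of the true $U$, and suppose first that $v_U>\theta_1^2\Var(V)$. Consider a compatible structure with variance $v$, and mark its variables by $\circ$. By (F1) applied to $V$, $\eta^\circ\sim N(0,w)$ for some $w$, so $U^\circ$ is normal. Both $P(U^\circ>u)$ and $P(U>u)$ lie between $P(\widetilde U>u,\ T>r_0)$ and $P(\widetilde U>u)$. Hence
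\[
|P(U^\circ>u)-P(U>u)|\le P(r_0-\theta_1V>u)=o\big(P(U>u)\big)\qquad(u\to\infty).
\]
Normal laws with asymptotically equivalent upper tails are equal, so $v+w=v_U$.

For almost every $r>r_0$, $\eta^\circ$ is a factor of the law of $\widetilde U$ given $T=r$. That law has variance $v_U-\Cov(U,R)^2/\Var(R)$, which therefore bounds $w$. Thus $v\in\I_{\rm Gauss}$. Every point of $\I_{\rm Gauss}$ is attained by a Gaussian structure, by Proposition~1 of EKZ.

Now suppose $v_U<\theta_1^2\Var(V)$, and fix $v_1$ strictly between these numbers. We verify \eqref{e:dom} for $A=\widetilde U$, $\alpha=\mu$, and $v\in(v_U,v_1)$ close to $v_U$. Proposition~\ref{p:general} with $e=0$ then gives the claim.

Let $n_v$ be the $N(\mu,v)$ density, and let $p(u)=P(R>r_0\mid U=u)$, which is continuous and less than one. The first inequality is $p\,n_{v_U}\le n_v$. It holds where $(u-\mu)^2\ge v_1$, because $n_v(u)$ increases in $v\le v_1$ there. On the remaining bounded set $\sup p<1$, so it holds for $v$ close to $v_U$.

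The second inequality is $P(\widetilde U>u)\ge P(\mu+\sqrt v\,G>u)$. For $u\le\mu$ it follows from $\widetilde U\ge U$. For $u$ above some $u_1>\mu$ that does not depend on $v$, it follows from
\[
P(\widetilde U>u)\ge P(r_0-\theta_1V>u)\ge P(\mu+\sqrt{v_1}\,G>u).
\]
On $[\mu,u_1]$, the difference $P(\widetilde U>u)-P(U>u)=P(U\le u<r_0-\theta_1V)$ is bounded away from zero. So the inequality holds there for $v$ close to $v_U$. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:compute}}

The sets $\I_n$ are closed and nested, and they contain $\I$. For $a\ge0$ the matrix $[e^{-a(t_k-t_l)^2/2}]$ is positive semidefinite. By the Schur product theorem, the first condition is preserved when $v$ decreases, and the second when $v$ increases. So each $\I_n$ is an interval.

Let $v\in\bigcap_n\I_n$. By density, continuity, and Bochner's theorem, $v\le g(U)$. Likewise, the kernel $\Gamma\big((t,\tau),(t',\tau')\big)=\Psi_v(t-t',\tau-\tau')$ is positive semidefinite on the strip $|t|<t_0/2$. It is entire in $(t,t')$, because $A_0=U^*$ is normal.

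Take finitely many arbitrary points $(x_l,y_l)\in\mathbb R^2$ and complex numbers $c_l$. Define the functional
\[
\Lambda_NF=\sum_lc_l\sum_{j=0}^N\frac{x_l^j}{j!}\,\partial_t^jF(0,y_l).
\]
It is a limit of finite differences supported in the strip. So applying $\Lambda_N$ to the first argument of $\Gamma$, and the functional with conjugate coefficients to the second, gives a nonnegative number. As $N\to\infty$ the double Taylor series converges, and we obtain
\[
\sum_{k,l}c_k\bar c_l\,\Psi_v(x_k-x_l,\,y_k-y_l)\ge0 .
\]
By Bochner's theorem, $\Psi_v$ is a c.f. Its first marginal is $N(\mu,v)$, so $v\in\mathcal A$. Hence $v\in\I$. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:probit}}

In the complete case, the proofs above use only that a structure is compatible exactly when it reproduces the coefficients and the laws of $S$ and $(V,R)$. By \eqref{e:rf}, this is also true for Probit.

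The argument for completeness follows \citet{Man}. As before, $\pi$ is identified, so $V$ is observed. The data then determine
\[
\E[e^{itV}Y\mid S=s]=\E[e^{itV}1\{R+\delta_b's_b>-\delta_as_a\}].
\]
Take two compatible structures. For almost every $s_b$, their right sides agree, for all $t$, on a set of $s_a$ of full conditional probability.

Under the first condition this set is dense. The two functions of $s_a$ then agree off the countable set that corresponds to atoms of $R$ in either structure. Under the second condition the set is uncountable, so it has a finite accumulation point. The two functions then agree everywhere by (C2).

Taking $t=0$ and $s_a\to\infty$ identifies the sign of $\delta_a$. The law of $(V,R+\delta_b's_b)$ is therefore the same in both structures for almost every $s_b$. Comparing lower medians and using Assumption~\ref{a:1}(iii) identifies $\delta_b$. This identifies $\theta$ and the law of $(V,R)$. \hfill$\square$

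\subsection{Proof of Proposition~\ref{p:link}}

In a compatible structure with scale $a$, we have $\mu=\E[U]$ and
\begin{equation}\label{e:L}
\varphi_U(t)=e^{i\mu t}\varphi_L(at)\varphi_{\eta_a}(t),
\end{equation}
where $\eta_a$ denotes its $\eta$.

(a) Suppose $L$ is self-decomposable. It is then infinitely divisible, so $\varphi_L$ has no zeros \citep[Chapter V]{SvH}. For $0\le a<b$, let $D_{ab}$ have c.f.\ $\varphi_L(bt)/\varphi_L(at)$. It has mean zero.

Let $a<b<c$ with $a,c\in\mathcal J$. By \eqref{e:L}, $\eta_a$ has the law of the independent sum $D_{ab}+D_{bc}+\eta_c$. In the structure with scale $a$, replace $(U^*,V^*,\eta_a)$ by
\[
(U^*+D_{ab},\ V^*-D_{ab}/\theta_1,\ D_{bc}+\eta_c).
\]
The law of $(U,R)$ is unchanged, and the new scale is $b$. So $b\in\mathcal J$.

Conversely, take $\theta_1=\pi_1=1$, standard normal $Z$, and no $W$. The choices $(U^*,V^*,\varepsilon)=(L,\,G-L,\,0)$ and $(0,\,G,\,-L)$ both give $(U,R)=(L,G)$. So $0$ and $1$ belong to $\mathcal J$. If $\mathcal J$ is an interval, \eqref{e:L} gives $\varphi_L(t)=\varphi_L(ct)\varphi_{\eta_c}(t)$ for every $c\in(0,1)$. Hence $L$ is self-decomposable.

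(b) Suppose $a<b$ both belong to $\mathcal J$. By (F1) applied to $V$, $\eta_a$ and $\eta_b$ are centered normal variables. With $c=a/b<1$, equation \eqref{e:L} gives $\varphi_L(t)=\varphi_L(ct)e^{-wt^2}$ for some real $w$. Iterating and using $\varphi_L(c^nt)\to1$ yields $\varphi_L(t)=e^{-wt^2/(1-c^2)}$. Thus $L$ is normal, a contradiction. \hfill$\square$

\end{document}
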